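# Exact Information Limits for Random Networks with Skip Connections and Shared Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the noisy output of a wide random network reveals about its hidden variables. The architecture is fixed but otherwise arbitrary: weight matrices may be bypassed, reused and transposed. For random orthogonal weights, the mutual information per neuron converges to the least stationary value of an explicit finite-dimensional potential. Gaussian weights follow by approximation. Earlier formulas concern chains and trees of independent matrices, whereas ours also covers residual, recurrent and convolutional networks and tied autoencoders. The proof reveals each matrix one orthogonal direction at a time, and uses the ordering of error covariance matrices where interpolation arguments normally need a remainder of fixed sign.

## 1 Introduction

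Recovering the input of a known random network from its output is a basic model of high-dimensional inference. It includes compressed sensing, teacher–student learning and inference with generative priors. The limiting mutual information is the central quantity, since it determines the Bayes-optimal error and its phase transitions.

For a chain of independent layers, the replica method predicts that this limit is the least stationary value of a potential (Gabrié et al., 2018). Common architectures are not chains. A skip connection creates a cycle, and a recurrent network feeds a matrix with vectors that depend on that same matrix. To our knowledge, even the existence of the limit has been open for such nonlinear networks, including with iid Gaussian weights. Our contributions are as follows.

- In §2 we define *orthogonal programs*, a class containing these architectures, and attach a finite-dimensional model to each.
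- In §3 we give the limiting mutual information of every orthogonal program at every signal-to-noise ratio, and deduce the Bayes-optimal error. We do not assume that the potential has a unique stationary point.
- In §4 we give the argument behind the formula: the least stationary value is conserved while the matrices are gradually revealed.

In §5 we explain the difficulty that cycles create. Complete proofs are in the Appendix.

### 1.1 Background and related work

For iid Gaussian matrices, the replica formula was proved for linear models by Reeves and Pfister (2016) and Barbier et al. (2016), and for generalized linear models by Barbier et al. (2019). Gabrié et al. (2018) proved it for two layers, and Chen and Xia (2021) for chains of any depth. Aubin et al. (2018) treat the committee machine, in which one matrix acts on several vectors that do not depend on it.

For orthogonally invariant matrices, formulas were predicted for one layer (Kabashima, 2008; Tulino et al., 2013), for chains (Gabrié et al., 2018) and for trees (Reeves, 2017; Baker et al., 2023). The linear case was proved for a subclass of ensembles by Barbier et al. (2018), and at high temperature by Li et al. (2024). Recent work treats Ising spin glasses (OpenAI, 2026) and spiked models (Chen et al., 2026) with a single invariant matrix. Tensor programs (Yang, 2019) cover general architectures, but they describe the forward computation and not the posterior.

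We borrow several techniques. Adding one measurement at a time, with a conditional central limit theorem, follows Reeves and Pfister (2016). Choromanski et al. (2017) analyse an orthogonal direction, given an earlier one, through its projection onto the span of a few data vectors, and we treat each new direction in this way. Passing to a Hamilton–Jacobi equation follows Mourrat (2021) and Chen et al. (2022). The latter identify the solution using joint convexity in time and space, which we do not have. Order preservation of error matrices was used by Reeves (2020), and descent of a potential along a monotone recursion by Yedla et al. (2012). The main new step is Proposition 4.4.

## 2 The family of orthogonal programs

Bold letters denote arrays with $n$ rows, and functions act on them row by row. The identity of any size is $\mathbf I$, and $\preceq$ is the positive semidefinite order. Unmarked norms are Euclidean or Frobenius. Only $n$ tends to infinity.

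**Definition 2.1.** Let $\mathbf O=(\mathbf O_1,\dots,\mathbf O_K)$ be independent Haar matrices in $O(n)$. An *orthogonal program* has a known input $\mathbf b$ and a hidden input $\mathbf h^0$, each with a fixed number of columns. It computes
$$\mathbf h^j=\mathbf A_j\,\varphi_j(\mathbf b,\mathbf h^0,\dots,\mathbf h^{j-1})+\sigma\boldsymbol\xi^j\in\mathbb R^n\quad(1\le j\le T),\qquad \mathbf Y=\varphi(\mathbf b,\mathbf h^0,\dots,\mathbf h^T)+\mathbf Z .$$
Each $\mathbf A_j$ is a prescribed member of $\{\mathbf O_e,\mathbf O_e^\top: e\le K\}$, with repetitions allowed. The functions are Lipschitz, $\varphi$ may be vector-valued, and $\sigma>0$. The entries of $\mathbf b,\mathbf h^0,\boldsymbol\xi^j,\mathbf Z$ are iid standard Gaussians, independent of $\mathbf O$.

A residual network lets $\varphi_j$ depend on a sum of earlier vectors. A recurrent network uses one matrix at every step. A convolutional network with $n$ channels and finitely many pixels applies each filter matrix at every pixel. A tied autoencoder uses $\mathbf O_e$ and then $\mathbf O_e^\top$. We study
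$$i_n=\tfrac1n I(\mathbf h^0,\dots,\mathbf h^T;\mathbf Y\mid\mathbf b,\mathbf O).$$
The information about $\mathbf h^0$ alone is $i_n$ minus the same quantity with $\mathbf h^0$ made part of $\mathbf b$.

**Ports.** Put $\varsigma=\sigma/\sqrt3$. Without changing the model, split each noise into three independent parts:
$$\mathbf x^j=\varphi_j(\cdots)+\varsigma\boldsymbol\xi_1^j,\qquad \mathbf z^j=\mathbf A_j\mathbf x^j+\varsigma\boldsymbol\xi_2^j,\qquad \mathbf h^j=\mathbf z^j+\varsigma\boldsymbol\xi_3^j. \tag{1}$$
Each matrix $\mathbf O_e$ has two *ports*, which collect the vectors on its two sides. A step with $\mathbf A_j=\mathbf O_e$ adds the column $\mathbf x^j$ to the port $\mathbf P_{e-}$ and the column $\mathbf z^j$ to $\mathbf P_{e+}$. A step with $\mathbf A_j=\mathbf O_e^\top$ adds $\mathbf z^j$ to $\mathbf P_{e-}$ and $\mathbf x^j$ to $\mathbf P_{e+}$. We index ports by $\pi$. Together they have $2T$ columns.

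**The scalar program.** Run (1) on a single row, replacing $\mathbf O_e$ by a linear isometry $\mathcal O_e$ between two finite-dimensional spaces of square-integrable random variables. Both spaces start as $\{0\}$. To apply $\mathcal O_e$ to $x$, write $x=x_\parallel+x_\perp$, where $x_\parallel$ is the $L^2$ projection onto the current domain. Extend the isometry by
$$\mathcal O_ex=\mathcal O_ex_\parallel+\|x_\perp\|_{L^2}\,G,$$
with $G$ a fresh standard Gaussian. For $\mathbf O_e^\top$, apply the same rule to $\mathcal O_e^{-1}$.

Plain letters denote the resulting variables. At the end, apply $\mathcal O_e^{-1}$ to the entries of $P_{e+}$, and let $\Sigma_e$ be the second-moment matrix of $(P_{e-},\mathcal O_e^{-1}P_{e+})$.

**Lemma 2.2.** *The program can be coupled with $n$ independent copies of the scalar program, using the same inputs and noises, so that every vector in (1) and every column of $\mathbf O_e^\top\mathbf P_{e+}$ is within $o(\sqrt n)$ of its counterpart in $L^2$. Moreover $\Sigma_e\succ0$.*

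From now on, each port is multiplied by the inverse square root of the second-moment matrix of its scalar version. Let $P\in\mathbb R^{2T}$ collect the scalar ports, and let $\Sigma=\bigoplus_e\Sigma_e$ in this normalization. Let $\Pi$ keep only the diagonal blocks of a matrix, one per port, so that $\Pi\Sigma=\mathbf I$.

## 3 The information in an orthogonal program

Let $\mathcal C$ be the cone of positive semidefinite $2T\times 2T$ matrices with $\Pi s=s$. For $s,\tau\in\mathcal C$ and an independent standard Gaussian vector $Z'$, define
$$F(s)=I\big(P,h^0,\dots,h^T;\;Y,\ s^{1/2}P+Z'\mid b\big),$$
$$g(\tau)=\tfrac12\log\det(\mathbf I+\tau\Sigma),\qquad \ell(\tau)=\tfrac12\log\det(\mathbf I+\tau).$$
The *potential* is
$$\Phi(s,\tau)=F(s)+g(\tau)-\ell(s+\tau).$$
A pair $(s,\tau)\in\mathcal C^2$ is *stationary* if the gradient of $\Phi$ vanishes there, that is, if
$$\Pi\,\mathbb E\,\mathrm{Cov}\big(P\mid b,Y,s^{1/2}P+Z'\big)=\Pi(\Sigma^{-1}+\tau)^{-1}=(\mathbf I+s+\tau)^{-1}.$$

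**Theorem 3.1 (Main result).** *For every orthogonal program,*
$$\lim_{n\to\infty}i_n=\min\{\Phi(s,\tau):(s,\tau)\text{ stationary}\}. \tag{2}$$

*Proof (sketch).* Reveal each matrix on a random subspace of dimension $\delta n$, and observe the ports through a Gaussian channel on the remaining directions. Each $\delta$ has its own potential. At $\delta=0$ it is $\Phi$, and as $\delta\to1$ it tends to a constant, the desired information. We show that its least stationary value does not depend on $\delta$. ∎

For a Lipschitz feature $\psi(\mathbf b,\mathbf h^0,\dots,\mathbf h^T)$, append $\sqrt\lambda\,\psi$ to $\varphi$. The minimizer in (2) then gives the optimal error in estimating $\psi$.

**Corollary 3.2 (Bayes-optimal error).** *For all but countably many $\lambda>0$, and every minimizer $(s,\tau)$ in (2),*
$$\tfrac1n\mathbb E\big\|\boldsymbol\psi-\mathbb E[\boldsymbol\psi\mid\mathbf b,\mathbf O,\mathbf Y]\big\|^2\longrightarrow\mathbb E\big\|\psi-\mathbb E[\psi\mid b,Y,s^{1/2}P+Z']\big\|^2 .$$

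### 3.1 Noiseless layers, other inputs and Gaussian weights

**Corollary 3.3.** *Make any of the following changes to Definition 2.1.*

1. *Set $\sigma=0$.*
2. *Draw the rows of $(\mathbf b,\mathbf h^0)$ iid from any law with finite second moment.*
3. *Replace some of the $\mathbf O_e$ by independent matrices $\mathbf{UDV}$ with independent factors. Here $\mathbf U,\mathbf V$ are Haar, and $\mathbf D$ is diagonal with $\sup_n\mathbb E\|\mathbf D\|_{\rm op}^q<\infty$ for all $q$. The empirical law of its diagonal converges in probability to a fixed compactly supported law.*

*Then $i_n$ still converges. Its limit is the limit of (2) along the approximating programs constructed in §B.3.*

The third change includes matrices with iid $\mathcal N(0,1/n)$ entries.

## 4 Revealing orthogonal directions one at a time

For each $e$, take an independent Haar matrix $\mathbf U_e\in SO(n)$ with columns $\mathbf u_{e,i}$. At stage $k$ the known variables are
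$$\mathcal L_k=\big(\mathbf b,\ (\mathbf u_{e,i},\mathbf O_e\mathbf u_{e,i})_{e\le K,\,i\le k}\big).$$
Let $\mathcal V_{e-}$ be the orthogonal complement of $\mathbf u_{e,1},\dots,\mathbf u_{e,k}$, and let $\mathcal V_{e+}=\mathbf O_e\mathcal V_{e-}$. These subspaces are determined by $\mathcal L_k$ and have dimension $N=n-k$.

Let $\mathbf Q_\pi$ be the projection of $\mathbf P_\pi$ onto $\mathcal V_\pi$. We observe $\mathbf W_\pi=\mathbf Q_\pi s_\pi^{1/2}+\mathbf Z_\pi$, where the columns of $\mathbf Z_\pi$ are independent standard Gaussians in $\mathcal V_\pi$. Writing $\mathbf X$ for $\mathbf h^0$ together with all $\mathbf x^j,\mathbf z^j,\mathbf h^j$, set
$$u_n(k,s)=\tfrac1nI(\mathbf X;\mathbf Y,\mathbf W\mid\mathcal L_k).$$

**Definition 4.1.** A concave function $f$ on the interior $\mathcal C^\circ$ is *$R$-admissible* if its supergradients are positive definite and the sets
$$\mathsf A(s)=\{p^{-1}-\mathbf I-s:\ p/2\text{ is a supergradient of }f\text{ at }s\}$$
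have two properties. First, $0\preceq\alpha\preceq R\mathbf I$ for all $\alpha\in\mathsf A(s)$. Second, $\alpha\preceq\alpha'$ whenever $s\prec s'$, $\alpha\in\mathsf A(s)$ and $\alpha'\in\mathsf A(s')$.

In our setting $p$ is an error covariance, and $\alpha$ is the precision that the rest of the network supplies to a port. The corresponding quantity for $g$ is
$$\beta(\tau)=\big[\Pi(\Sigma^{-1}+\tau)^{-1}\big]^{-1}-\mathbf I-\tau .$$
By the Schur complement formula, $\beta$ is continuous and order-preserving, $\beta(0)=0$, and $\beta\preceq\|\Sigma^{-1}\|_{\rm op}\mathbf I$. We always take $R\ge\|\Sigma^{-1}\|_{\rm op}$.

**Proposition 4.2.** *Every subsequence has a further subsequence along which $i_n\to i$ and $u_n(\lfloor\delta n\rfloor,s)\to u(\delta,s)$ on $[0,1)\times\mathcal C$. The limit $u$ is locally Lipschitz and satisfies:*

- *(a) $u(0,\cdot)=F$.*
- *(b) $|u(\delta,s)-i|\le C\sqrt{1-\delta}$ for $s$ in a bounded set.*
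- *(c) $u(\delta,\cdot)/(1-\delta)$ is $R$-admissible, with $R$ independent of $\delta$. Denote its sets by $\mathsf A_\delta(s)$.*
- *(d) Almost everywhere, $\mathsf A_\delta(s)$ is a single matrix $\alpha$, and*
$$\partial_\delta u=g(\alpha)-\ell(s+\alpha). \tag{3}$$

To solve (3), introduce a parameter $\eta\in(0,\frac12)$ and the potential
$$\Phi_{\delta,\eta}(s,\tau)=u(\delta,s)+(1-\delta)\big[g(\tau)-\ell(s+\tau-\eta\mathbf I)\big].$$
Call $(s,\tau)\in(\mathcal C^\circ)^2$ a *lower point* if, for some $\alpha\in\mathsf A_\delta(s)$,
$$\tau\preceq\alpha+\eta\mathbf I\qquad\text{and}\qquad s\preceq\beta(\tau)+\eta\mathbf I .$$
Call it an *upper point* if both inequalities are reversed, and *stationary* if both are equalities.

**Lemma 4.3.** *For every lower or upper point, there is a stationary point at which $\Phi_{\delta,\eta}$ is no larger. The stationary points form a nonempty compact set. For $\delta=0$, both statements hold on the closed cone and for all $\eta\in[0,\frac12)$, with $\alpha$ computed from $\nabla F$.*

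Let $\Psi(\delta,\eta)$ be the least value of $\Phi_{\delta,\eta}$ at a stationary point. Then $\Psi(0,0)$ is the right side of (2).

**Proposition 4.4 (Conservation).** *For $\delta\in[0,1)$ and $\eta\in(0,\frac12)$, we have $|\Psi(\delta,\eta)-\Psi(0,\eta)|\le T\eta$.*

## 5 Understanding the effect of cycles

**The remainder has no sign.** Suppose that we hold a stationary pair $(s,\tau)$ fixed during the interpolation. By (3), the potential changes at the rate
$$[g(\alpha)-\ell(s+\alpha)]-[g(\tau)-\ell(s+\tau)].$$
For one matrix used once, the leading term is $-c\,(\alpha_--\tau_-)(\alpha_+-\tau_+)$ with $c>0$, which is indefinite. In a chain, the two sides of a matrix can be treated one after the other. With a skip connection they are coupled through the rest of the network. With shared weights they are also matrix-valued.

Proposition 4.4 needs no sign. Changing $\delta$ by $\pm t$ can be compensated by increasing $s$ and $\eta$ by $O(t)$, which turns a stationary point into a lower point. The first-order cost is the one that the change of $\eta$ would incur by itself, up to $O(\eta t)$.

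**A residual block.** As a check, take $\mathbf Y=\sqrt\lambda(\mathbf h^0+\mathbf O\mathbf h^0)+\mathbf Z$ and formally set $\sigma=0$. Then
$$F=\tfrac12\log[(1+s_-)(1+s_+)+\lambda(2+s_-+s_+)],\qquad g=\tfrac12\log(1+\tau_-+\tau_+).$$
Setting all four variables equal to the positive root of $t^2+t=\lambda$ gives a stationary point of value $\log(1+t)$. This equals $\frac1{4\pi}\int_0^{2\pi}\log(1+\lambda|1+e^{\mathrm i\theta}|^2)\,d\theta$, the answer given by the spectrum of $\mathbf O$. Ignoring the cycle would give $\frac12\log(1+2\lambda)$.

## 6 Conclusion

The rule of taking the least stationary value, predicted for chains of independent layers, remains valid with cycles, shared weights and transposes. Our result assumes a fixed architecture, layers of equal width and Gaussian output noise. It gives no rate of convergence.

## References

- B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, L. Zdeborová. The committee machine. NeurIPS, 2018.
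- A. Baker, F. Krzakala, B. Aubin, L. Zdeborová. Tree-AMP. JMLR, 2023.
- J. Barbier. Overlap matrix concentration in optimal Bayesian inference. Information and Inference, 2021.
- J. Barbier, M. Dia, N. Macris, F. Krzakala. The mutual information in random linear estimation. arXiv:1607.02335, 2016.
- J. Barbier, N. Macris, A. Maillard, F. Krzakala. The mutual information in random linear estimation beyond i.i.d. matrices. arXiv:1802.08963, 2018.
- J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. PNAS, 2019.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.
- H.-B. Chen, J. Xia. Limiting free energy of multi-layer generalized linear models. Preprint, 2021.
- H.-B. Chen, J.-C. Mourrat, J. Xia. Statistical inference of finite-rank tensors. Ann. H. Lebesgue, 2022.
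- Q. Chen, R. Skerk, J. Barbier, F. Camilli, J. Ma, H. Zhang. Information-theoretic limits for rectangular spiked matrix models with rotationally invariant noise. arXiv:2610.16797, 2026.
- K. Choromanski, M. Rowland, A. Weller. The unreasonable effectiveness of structured random orthogonal embeddings. NIPS, 2017.
- M. Gabrié, A. Manoel, C. Luneau, J. Barbier, N. Macris, F. Krzakala, L. Zdeborová. Entropy and mutual information in models of deep neural networks. NeurIPS, 2018.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.
- Y. Kabashima. Inference from correlated patterns. J. Phys. Conf. Ser., 2008.
- Y. Li, Z. Fan, S. Sen, Y. Wu. Random linear estimation with rotationally-invariant designs: asymptotics at high temperature. IEEE Trans. Inf. Theory, 2024.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge, 2019.
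- J.-C. Mourrat. Hamilton–Jacobi equations for mean-field disordered systems. Ann. H. Lebesgue, 2021.
- OpenAI. All-temperature pressure for orthogonally invariant Ising spin glasses. Preprint, github.com/openai/math, 2026.
- S. Rangan, P. Schniter, A. Fletcher. Vector approximate message passing. IEEE Trans. Inf. Theory, 2019.
- G. Reeves. Additivity of information in multilayer networks via additive Gaussian noise transforms. Allerton, 2017.
- G. Reeves. Information-theoretic limits for the matrix tensor product. IEEE J. Sel. Areas Inf. Theory, 2020.
- G. Reeves, H. Pfister. The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact. arXiv:1607.02524, 2016.
- G. Reeves, H. Pfister, A. Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. ISIT, 2018.
- A. Tulino, G. Caire, S. Verdú, S. Shamai. Support recovery with sparsely sampled free random matrices. IEEE Trans. Inf. Theory, 2013.
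- G. Yang. Tensor programs I. NeurIPS, 2019.
- A. Yedla, Y.-Y. Jian, P. Nguyen, H. Pfister. A simple proof of threshold saturation for coupled vector recursions. ITW, 2012.

# APPENDIX

The two main arguments are in §C.3 and §C.6. Constants $C$ do not depend on $n$. We fix the determinant of each $\mathbf O_e$ throughout. This suffices because $i_n$ is an average over these choices, and each choice will give the same limit.

We use the following facts about Gaussian channels (Guo et al., 2005; Reeves et al., 2018). Let $V$ have finite fourth moments, let $\kappa$ be side information, and put $\mathrm{Cov}_S=\mathrm{Cov}(V\mid\kappa,S^{1/2}V+Z)$.

- The map $S\mapsto I(V;S^{1/2}V+Z\mid\kappa)$ is concave and continuously differentiable on $S\succeq0$, with gradient $\frac12\mathbb E\,\mathrm{Cov}_S$.
- We have $\frac d{d\theta}\mathbb E\operatorname{tr}\mathrm{Cov}_{S+\theta\mathbf I}=-\mathbb E\|\mathrm{Cov}_{S+\theta\mathbf I}\|^2$.
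- Two observations with independent noises and matrices $S,S'$ are equivalent to one with matrix $S+S'$.

We also need a continuity bound. For square-integrable $V,V'$ and $0<\epsilon\le\frac12$,
$$I(V;V+Z\mid\kappa)\le I(V';V'+Z\mid\kappa)+\epsilon\,\mathbb E\|V'\|^2+\tfrac1{2\epsilon}\mathbb E\|V-V'\|^2. \tag{4}$$
To see this, write $V+Z$ as the sum of $V'+\sqrt{1-\epsilon}\,Z_1$ and $V-V'+\sqrt\epsilon\,Z_2$. The left side is at most the sum of the informations in these two channels. Raising a scalar signal-to-noise ratio by $t$ adds at most $t/2$ times the second moment of the signal, which gives (4).

## A Proofs of results in §2

### A.1 The coupling in Lemma 2.2

We use the conditioning argument of Bolthausen (2014), applied to Haar matrices as in Rangan et al. (2019). Call the vectors formed from the $n$ scalar copies *ideal*.

For each $e$ we maintain orthonormal frames $\mathbf B,\mathbf B'\in\mathbb R^{n\times m}$ with two properties. Given the inputs, the noises and all ideal vectors and frames so far, the matrices are independent and $\mathbf O_e$ is uniform subject to $\mathbf O_e\mathbf B=\mathbf B'$. Also, $\sqrt n\mathbf B$ and $\sqrt n\mathbf B'$ are within $o_P(\sqrt n)$ of the ideal vectors of an orthonormal basis of the domain of $\mathcal O_e$ and of its image.

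Lipschitz operations preserve errors of order $o_P(\sqrt n)$. Consider a multiplication by $\mathbf O_e$, with scalar input $x=x_\parallel+x_\perp$. The frames give the required approximation for $x_\parallel$.

If $x_\perp\neq0$, project its ideal vector away from $\mathbf B$ and normalize it to get $\mathbf q$. If the projection vanishes, take any unit vector orthogonal to $\mathbf B$. By the law of large numbers, the ideal vector equals $\|x_\perp\|_{L^2}\sqrt n\,\mathbf q+o_P(\sqrt n)$. Conditionally on the past, $\mathbf O_e\mathbf q$ is a uniform unit vector orthogonal to $\mathbf B'$. Take independent $\chi\sim\chi_{n-m}$ and $\gamma\sim\mathcal N(0,\mathbf I_m)$, and set
$$\mathbf G=\chi\,\mathbf O_e\mathbf q+\mathbf B'\gamma .$$
This vector is standard Gaussian, independent of the past, and equal to $\sqrt n\,\mathbf O_e\mathbf q+O_P(1)$. Use it as the fresh Gaussian, and append $\mathbf q$ and $\mathbf O_e\mathbf q$ to the frames. Both properties persist. Transposes are treated symmetrically.

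After division by $\sqrt n$, the norms of all true and ideal vectors have bounded moments of every order. The errors are therefore also $o(\sqrt n)$ in $L^2$. ∎

### A.2 Nondegeneracy

The next lemma completes the proof of Lemma 2.2.

**Lemma A.1.** *Fix $\delta_1<1$ and let $k\le\delta_1n$. Let $N\Gamma_e$ be the Gram matrix of $(\mathbf Q_{e-},\mathbf O_e^\top\mathbf Q_{e+})$. Then $\Gamma_e\to\Sigma_e$ in probability. For large $n$, the log-determinants of $\Gamma_e$ and of its two diagonal blocks are uniformly bounded in $L^2$. In particular $\Sigma_e\succ0$.*

*Proof.* We may work before normalizing the ports. The columns are the projections of $(\mathbf P_{e-},\mathbf O_e^\top\mathbf P_{e+})$ onto an independent uniform subspace of dimension $N$, so convergence follows from §A.1.

Order the columns by their time of creation in (1). A Gram determinant is the product of the squared distances of the columns from the spans of their predecessors. Each column contains a fresh Gaussian term of variance $\varsigma^2$, independent of $\mathbf O$, of the subspace and of earlier columns. Each squared distance therefore stochastically dominates $\varsigma^2\chi^2_{N-2T}$. It is also at most the squared norm of the column. These two bounds control the logarithms in $L^2$. ∎

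## B Proofs of results in §3

### B.1 Proof of Theorem 3.1

Take a subsequence as in Proposition 4.2. Stationary points satisfy $s,\tau\preceq(R+1)\mathbf I$, so (b) gives $\Psi(\delta,\eta)\to i$ as $\delta\to1$. By Proposition 4.4, $|i-\Psi(0,\eta)|\le T\eta$.

At $\delta=0$, a stationary point for the parameter $0$ is a lower point for $\eta$. A stationary point for $\eta$ is an upper point for $0$. Since $|\Phi_{0,\eta}-\Phi_{0,0}|\le2T\eta$, Lemma 4.3 gives $|\Psi(0,\eta)-\Psi(0,0)|\le2T\eta$. Letting $\eta\to0$ shows that every subsequential limit equals $\Psi(0,0)$. ∎

### B.2 Proof of Corollary 3.2

The functions $i_n(\lambda)$ are concave, and the error on the left is $2i_n'(\lambda)$. It converges to $2i'(\lambda)$ wherever the limit $i$ is differentiable, which is at all but countably many points.

Let $(s,\tau)$ be a minimizer at such a point $\lambda$. The ports and $\Sigma$ do not depend on $\lambda$, and the error covariance of $P$ decreases with $\lambda$. So $(s,\tau)$ is a lower point for $\lambda'>\lambda$ and an upper point for $\lambda'<\lambda$. By Lemma 4.3, $i(\lambda')\le\Phi^{\lambda'}(s,\tau)$ for all $\lambda'$, with equality at $\lambda$. The two derivatives therefore agree at $\lambda$, and $2\partial_\lambda\Phi^\lambda(s,\tau)$ is the stated scalar error. ∎

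### B.3 Proof of Corollary 3.3

Regard any internal noise as part of the hidden input. Row by row, write $b=f_1(G_1)$ and $h^0=f_2(b,G_2)$, with $f_1,f_2$ measurable and $G_1,G_2$ independent Gaussians.

For each $\mathbf D$, choose a bounded $f_3$ that maps a standard Gaussian to the limiting law. Permutations of the diagonal can be absorbed into $\mathbf U,\mathbf V$. Matching order statistics therefore couples $\mathbf D$ with a Gaussian vector $\mathbf G_3$, independently of $\mathbf U,\mathbf V$, so that $\|\operatorname{diag}\mathbf D-f_3(\mathbf G_3)\|=o_P(\sqrt n)$. Conditioning additionally on $\mathbf G_1,\mathbf G_3,\mathbf U,\mathbf D,\mathbf V$ does not change $i_n$.

Build an orthogonal program with known inputs $\mathbf G_1,\mathbf G_3$ and hidden input $\mathbf G_2$, as follows.

1. Replace $b$ and $h^0$ by Lipschitz $L^2$ approximations, as functions of $(G_1,G_2)$.
2. Choose a small $\sigma>0$.
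3. Split each use of $\mathbf{UDV}$ or its transpose into two steps. Replace the intermediate product $\mathbf{Dy}$ by $\tilde f_3(\mathbf G_3)\,\mathrm{clip}_c(\mathbf y)$. Here $\mathrm{clip}_c$ truncates to $[-c,c]$, and $\tilde f_3$ is a bounded Lipschitz approximation of $f_3$.

The error introduced by the last replacement is at most
$$\|\mathbf D\|_{\rm op}\|\mathbf y-\mathrm{clip}_c(\mathbf y)\|+c\,\|\operatorname{diag}\mathbf D-\tilde f_3(\mathbf G_3)\| ,$$
where $\mathbf y$ is a vector of the new program. Proceeding in program order, choose $c$ and then $\tilde f_3$ for each use. By Lemma 2.2 and the moment bounds, this error divided by $\sqrt n$ can be made arbitrarily small in $L^4$ for large $n$.

The original network amplifies each error by at most $C(1+\max\|\mathbf D\|_{\rm op})^T$. This factor has bounded moments and is independent of the errors in the inputs. Hence, for any $\epsilon>0$, the two noiseless outputs can be made to differ by at most $\epsilon\sqrt n$ in $L^2$ for large $n$. By (4), the two values of $i_n$ differ by at most $C\epsilon$. Apply Theorem 3.1 and let $\epsilon\to0$. ∎

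## C Proofs of results in §4

Write $\mathcal D_k=(\mathcal L_k,\mathbf Y,\mathbf W)$ for the data at stage $k$, and $\langle\cdot\rangle$ for the posterior average given $\mathcal D_k$. Put $\bar{\mathbf Q}=\langle\mathbf Q\rangle$. Then $\nabla_su_n=\frac N{2n}p_n$, where $p_n$ has the blocks
$$(p_n)_\pi=\tfrac1N\mathbb E(\mathbf Q_\pi-\bar{\mathbf Q}_\pi)^\top(\mathbf Q_\pi-\bar{\mathbf Q}_\pi).$$

With independent Haar matrices $\mathbf R_e\in SO(N)$, define
$$\mathbf O'_e=\mathbf O_e\mathbf U_e(\mathbf I_k\oplus\mathbf R_e)\mathbf U_e^\top. \tag{5}$$
Given $\mathcal L_k$, this is an independent copy of $\mathbf O_e$.

### C.1 Endpoints and order

Lemma 2.2 and (4) give
$$u_n(0,s)\to F(s). \tag{6}$$

Next, run (1) with $\mathbf O'$ in place of $\mathbf O$, keeping the inputs and noises. The difference $\mathbf A_j-\mathbf A'_j$ vanishes on the complement of an $N$-dimensional subspace. This subspace is uniform and independent of the original $\mathbf x^j$. Hence $\mathbb E\|(\mathbf A_j-\mathbf A_j')\mathbf x^j\|^2\le CN$, and the two noiseless outputs have mean squared distance at most $CN$.

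Given $(\mathcal L_k,\mathbf O')$, the original output carries information $nu_n(k,0)$ and the new one carries $ni_n$. Using (4) and $\|\nabla_su_n\|\le CN/n$, we get for bounded $s$
$$|u_n(k,s)-i_n|\le C\sqrt{N/n}. \tag{7}$$

Raising $s$ by $d\in\mathcal C$ adds an independent Gaussian observation of $\mathbf Q$. Correct $\bar{\mathbf Q}_\pi$ by the best row-wise linear function of the residual of this observation. Since the posterior mean does at least as well,
$$p_n(s+d)\preceq\big(p_n(s)^{-1}+d\big)^{-1}. \tag{8}$$
Also $p_n(0)\preceq\mathbf I+o(1)$, by Lemma 2.2.

For a lower bound, condition further on $\mathbf O$ and all the $\mathbf h^j$. Before $\mathbf W$ is observed, the pairs $(\mathbf x^j,\mathbf z^j)$ are then independent Gaussians with precision at most $3\varsigma^{-2}\mathbf I$. After the normalization of the ports, this gives a constant $R$ with
$$p_n(s)\succeq(R\mathbf I+s)^{-1}. \tag{9}$$

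### C.2 Concentration of the posterior

Let $\omega$ collect the hidden input and the internal noises. Let $\mathbf M=\mathbf M(\mathbf b,\omega,\mathbf O,\mathbf U)$ be the noiseless value of $(\mathbf Y,\mathbf W)$, and let $\mathbf M'=\mathbf M(\mathbf b,\omega',\mathbf O',\mathbf U)$ with an independent $\omega'$. The normalizing constant of the posterior is
$$\mathcal Z(k,s)=\mathbb E_{\omega',\mathbf R}\exp\big((\mathbf M+\tilde{\mathbf Z})\cdot\mathbf M'-\tfrac12\|\mathbf M'\|^2\big),$$
where $\tilde{\mathbf Z}$ is a standard Gaussian array whose projection is the observation noise.

**Lemma C.1.** *For bounded $s$, $\operatorname{Var}\log\mathcal Z(k,s)\le Cn$.*

*Proof.* Put $J=\sqrt n+\|\mathbf b\|+\|\omega\|+\|\omega'\|+\|\tilde{\mathbf Z}\|$. By induction over (1), and by (5), both $\mathbf M$ and $\mathbf M'$ have norm at most $CJ$. They are $C$-Lipschitz in the Gaussian variables and $CJ$-Lipschitz in $(\mathbf O,\mathbf U)$.

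The gradient of $\log\mathcal Z$ therefore has norm at most $C\langle J\rangle$ in $(\mathbf b,\omega,\tilde{\mathbf Z})$, and at most $C\langle J^2\rangle$ in $(\mathbf O,\mathbf U)$. A posterior sample $\omega'$ has the prior as its marginal law, so $\mathbb E\langle J^4\rangle\le Cn^2$.

The Poincaré inequality $\operatorname{Var}f\le c\,\mathbb E\|\nabla f\|^2$ holds with $c=1$ for Gaussians. It holds with $c=C/n$ on each component of $O(n)$ (Meckes, 2019). Tensorization gives the claim. ∎

The next lemma is a pointwise form of overlap concentration (compare Barbier, 2021).

**Lemma C.2.** *Suppose that $k/n\to\delta<1$ and that $u_n(k,\cdot)$ converges pointwise. Suppose that the limit is differentiable at $s\in\mathcal C^\circ$, with gradient $(1-\delta)p/2$. Let $\mathbf Q^1,\mathbf Q^2$ be independent posterior samples. Then for each port, the Gram matrix of*
$$N^{-1/2}\big(\bar{\mathbf Q}_\pi,\ \mathbf Q^1_\pi-\bar{\mathbf Q}_\pi,\ \mathbf Q^2_\pi-\bar{\mathbf Q}_\pi\big)$$
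*converges in probability to $(\mathbf I-p_\pi)\oplus p_\pi\oplus p_\pi$.*

*Proof.* Fix $d\in\mathcal C$ and $h\in(0,1)$. For $\theta\le h$, additionally observe $\theta\mathbf Qd^{1/2}$ plus a Brownian motion at time $\theta$. This raises $s$ to $s+\theta d$. Let $\bar{\mathbf Q}_\theta$, $\mathrm{Cov}_\theta$ and $\mathcal Z_\theta$ be the resulting posterior mean, full covariance matrix and normalizing constant.

By concavity, $p_n(s)\to p$, and limit points of the gradients at $s+hd$ are supergradients of the limit. The martingale property and differentiability at $s$ then give
$$\mathbb E\|\bar{\mathbf Q}_\theta-\bar{\mathbf Q}_0\|^2\le N\operatorname{tr}\big(p_n(s)-p_n(s+hd)\big)\le\epsilon(h)n+o(n), \tag{10}$$
where $\epsilon(h)\to0$ as $h\to0$. Itô's formula gives
$$\log\mathcal Z_h-\log\mathcal Z_0=\int_0^h\bar{\mathbf Q}_\theta d^{1/2}\cdot\mathrm d\mathbf B_\theta+\frac12\int_0^h\|\bar{\mathbf Q}_\theta d^{1/2}\|^2\,\mathrm d\theta ,$$
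where $\mathbf B$ is the innovation Brownian motion. The left side and the stochastic integral have variance $O(n)$, so the last integral does too.

By (10), letting $n\to\infty$ and then $h\to0$ shows that $\|\bar{\mathbf Q}d^{1/2}\|^2/N$ concentrates. The matrices $d$ span all symmetric block-diagonal matrices. Hence $\bar{\mathbf Q}_\pi^\top\bar{\mathbf Q}_\pi/N$ converges to the limit of its mean, which is $\mathbf I-p_\pi$.

Now take $d=\mathbf I$. Since $\int_0^h\mathbb E\|\mathrm{Cov}_\theta\|^2\,\mathrm d\theta\le Cn$, some $\theta\le h$ has $\mathbb E\|\mathrm{Cov}_\theta\|\le\sqrt{Cn/h}$. Moreover,
$$\mathrm{Cov}_0=\mathbb E[\mathrm{Cov}_\theta\mid\mathcal D_k]+\mathrm{Cov}(\bar{\mathbf Q}_\theta\mid\mathcal D_k).$$
The norm of the last term is at most its trace, whose mean is bounded in (10). Thus $\mathbb E\|\mathrm{Cov}_0\|=o(n)$.

Each entry of an off-diagonal block of the Gram matrix has posterior second moment at most $N^{-2}(\|\mathrm{Cov}_0\|^2+\|\mathrm{Cov}_0\|\|\bar{\mathbf Q}\|^2)$. These blocks therefore vanish. The remaining diagonal blocks follow from $\mathbf Q_\pi^\top\mathbf Q_\pi/N\to\mathbf I$. ∎

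### C.3 Revealing one more direction

**Proposition C.3.** *The increments $n[u_n(k+1,s)-u_n(k,s)]$ are uniformly bounded for large $n$, bounded $s$ and $k\le\delta_1n$, where $\delta_1<1$. Under the assumptions of Lemma C.2, they converge to $g(\alpha)-\ell(s+\alpha)$, where $\alpha=p^{-1}-\mathbf I-s$.*

*Proof.* By §C.1, $p\succ0$ and $\alpha\succeq0$. Let $\mathbf w_{e-}=\mathbf u_{e,k+1}$ and $\mathbf w_{e+}=\mathbf O_e\mathbf u_{e,k+1}$ be the new directions. Define
$$a=(\mathbf Q_\pi^\top\mathbf w_\pi)_\pi,\qquad\bar a=(\bar{\mathbf Q}_\pi^\top\mathbf w_\pi)_\pi,\qquad y=(\mathbf W_\pi^\top\mathbf w_\pi)_\pi .$$
Then $y$ is $s^{1/2}a$ plus standard Gaussian noise, and $\mathbb E\|a\|^4\le C$.

Passing to stage $k+1$ reveals $\mathbf w$ and discards $y$. Given $(\mathbf X,\mathcal L_k)$, the directions $\mathbf w$ are independent of $(\mathbf Y,\mathbf W)$. By the chain rule, the increment is $-J_1-J_2$, where
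$$J_1=I(\mathbf w;\mathbf Y,\mathbf W\mid\mathcal L_k),\qquad J_2=I(a;y\mid\mathcal D_{k+1})\le\tfrac12\mathbb E\|s^{1/2}a\|^2 .$$

*Step 1: the law of the new directions.* Given $\mathcal L_k$, the law $\nu$ of $\mathbf w$ is the product of the uniform laws on the unit spheres of the $\mathcal V_\pi$.

The density of $\mathbf X$ depends on $\mathbf O$ only through $\exp(\varsigma^{-2}\sum_j\mathbf z^j\cdot\mathbf A_j\mathbf x^j)$. Given $(\mathbf X,\mathcal L_k)$, the law of $\mathbf w$ is therefore invariant under separate rotations of the $\mathcal V_\pi$ that fix the columns of $\mathbf Q_\pi$. The orbits of these rotations are the level sets of $a$. So this law has density
$$r=\frac{d\rho}{d\rho_0}(a)$$
with respect to $\nu$. Here $\rho$ is the law of $a$ given $(\mathbf X,\mathcal L_k)$, and $\rho_0$ is its law when $\mathbf w\sim\nu$. Absolute continuity follows from (11) below.

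Let $\rho_{\mathbf O}$ be the law of $a$ when $\mathbf O$ is also given, so that $\rho$ is a mixture of the $\rho_{\mathbf O}$. Under $\rho_{\mathbf O}$, the pairs $(a_{e-},a_{e+})$ are independent and distributed as $\Gamma_e^{1/2}\vartheta$. The vector $\vartheta$ consists of a fixed number of coordinates of a uniform point on $\sqrt N\,S^{N-1}$. From its explicit density, $\vartheta$ converges to a standard Gaussian in total variation and in entropy.

By Lemma A.1, $\rho\to\mathcal N(0,\Sigma)$ and $\rho_0\to\mathcal N(0,\mathbf I)$ in expected total variation. Also, $\rho_0$ is the product of the port marginals of $\rho_{\mathbf O}$. With $\Gamma=\bigoplus\Gamma_e$, convexity of relative entropy and Lemma A.1 give
$$\mathbb E\,\mathrm{KL}(\rho\|\rho_0)\le\mathbb E\,\mathrm{KL}(\rho_{\mathbf O}\|\rho_0)=\tfrac12\mathbb E\log\frac{\det\Pi\Gamma}{\det\Gamma}+o(1)\longrightarrow-\tfrac12\log\det\Sigma. \tag{11}$$

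Let $\mathbb E_0$ refer to the law in which $\mathbf w\sim\nu$ is drawn independently of everything else given $\mathcal L_k$. The true law of $(\mathcal D_k,\mathbf w)$ has density $\langle r\rangle$ with respect to this law. With $\phi(x)=x\log x$,
$$J_1=\mathbb E_0\,\phi(\langle r\rangle)\le\mathbb E_0\,\phi(r)\le C. \tag{12}$$
This proves that the increments are bounded.

*Step 2: a Gaussian limit.* Let $m$ be the density of $\mathcal N(0,\Sigma)$ with respect to $\mathcal N(0,\mathbf I)$, and write $\mathsf G_{\bar a}=\mathcal N(\bar a,p)$. Let $a^1,a^2$ be the values of $a$ for two posterior samples.

By Lemma C.2, under $\mathbb E_0$ the triple $(\bar a,a^1-\bar a,a^2-\bar a)$ converges to independent centred Gaussians with covariances $\mathbf I-p$, $p$ and $p$. Expanding the square gives $\mathbb E_0(\langle f(a)\rangle-\mathsf G_{\bar a}f)^2\to0$ for bounded continuous $f$.

For continuous $f$ of compact support, Step 1 gives $\mathbb E_0|(r-m(a))f(a)|\to0$. Hence
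$$\mathbb E_0\big|\langle r f(a)\rangle-\mathsf G_{\bar a}(mf)\big|\to0. \tag{13}$$
For a cutoff $0\le f\le1$, we have $\mathbb E_0\langle r(1-f(a))\rangle\to\int(1-f)\,d\mathcal N(0,\Sigma)$. Let $f\uparrow1$. Since $\bar a$ is tight, $\langle r\rangle-\mathsf G_{\bar a}m\to0$ in probability.

*Step 3: the limit of $J_1$.* Under $\mathbb E_0$, the variable $\phi(r)$ is bounded below. It converges in law to $\phi(m(G))$ with $G$ standard Gaussian, whose mean is $-\frac12\log\det\Sigma$. By (11), $\phi(r)$ is therefore uniformly integrable. By Jensen's inequality, so is $\phi(\langle r\rangle)$. Thus $J_1\to\mathbb E\,\phi(\mathsf G_{\bar a}m)$, with $\bar a\sim\mathcal N(0,\mathbf I-p)$.

Put $\gamma=p^{-1}-\mathbf I=s+\alpha$. Then $\mathsf G_{\bar a}$ is distributed as the posterior of $G$ given $\gamma^{1/2}G+Z$. So $\mathsf G_{\bar a}m$ is the likelihood ratio of this observation under the priors $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\mathbf I)$. It follows that
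$$J_1\to\mathrm{KL}\big(\mathcal N(0,\mathbf I+\gamma^{1/2}\Sigma\gamma^{1/2})\,\big\|\,\mathcal N(0,\mathbf I+\gamma)\big)=\ell(\gamma)-g(\gamma).$$
The trace term in this relative entropy vanishes because $\Pi\Sigma=\mathbf I$.

*Step 4: the limit of $J_2$.* By (12), $\langle r\rangle$ is uniformly integrable. The difference in (13) therefore also tends to zero in probability under the true law, and $(\bar a,y)$ is tight under that law.

Let $\mu_n$ be the law of $a$ given $\mathcal D_{k+1}$. Dividing out the likelihood of $y$ gives
$$\mu_n(f)\ \propto\ \big\langle r\,f(a)\exp\big(\tfrac12a^\top sa-y^\top s^{1/2}a\big)\big\rangle. \tag{14}$$
Since $\mathbb E\int\|a\|^4d\mu_n\le C$, the random laws $\mu_n$ are tight in the Wasserstein metric $W_2$.

Take any joint subsequential limit $(\bar a,y,\mu)$. Apply (13) to ratios of (14) for compactly supported test functions. This shows that $\mu$ is proportional to $m(a)\exp(\frac12a^\top sa-y^\top s^{1/2}a)\,\mathsf G_{\bar a}(da)$. So $\mu$ is Gaussian, with the deterministic precision
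$$\Sigma^{-1}-\mathbf I-s+p^{-1}=\Sigma^{-1}+\alpha .$$

The information in the channel $s^{1/2}a+Z$ does not depend on the mean of the input law. It is $W_2$-continuous by (4), and it is at most a constant times the second moment. Hence
$$J_2\to\tfrac12\log\det\big(\mathbf I+s(\Sigma^{-1}+\alpha)^{-1}\big)=g(\gamma)-g(\alpha).$$
Adding the two limits gives $-J_1-J_2\to g(\alpha)-\ell(\gamma)$. ∎

### C.4 Proof of Proposition 4.2

Interpolate $u_n$ linearly in $k/n$. The gradient bound and Proposition C.3 make these functions uniformly Lipschitz on compact subsets of $[0,1)\times\mathcal C$. The Arzelà–Ascoli theorem gives the subsequence. Parts (a) and (b) follow from (6) and (7).

The limit is concave in $s$, and gradients converge wherever it is differentiable. At such points, (8), (9) and the bound on $p_n(0)$ give
$$(R\mathbf I+s)^{-1}\preceq p\preceq(\mathbf I+s)^{-1},\qquad p'\preceq(p^{-1}+s'-s)^{-1}\quad\text{for }s\prec s'.$$
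Every supergradient is a convex combination of limits of gradients. The map $p\mapsto(p^{-1}+d)^{-1}$ is operator concave, so these inequalities hold for all supergradients. This is (c).

For almost every $s$, the function $u(\delta,\cdot)$ is differentiable at $s$ for almost every $\delta$. For such $s$, Proposition C.3 and dominated convergence give the integrated form of (3). This is (d). ∎

### C.5 Proof of Lemma 4.3

The superdifferential has a closed graph on $\mathcal C^\circ$. Suppose that $s\preceq s'$ and $\alpha\in\mathsf A_\delta(s)$. Taking a limit from $s'+h\mathbf I$ as $h\downarrow0$ gives some $\alpha'\in\mathsf A_\delta(s')$ with $\alpha'\succeq\alpha$. The same holds with the orders reversed.

Up to the factor $(1-\delta)/2$, the partial gradients of $\Phi_{\delta,\eta}$ in $s$ and in $\tau$ are
$$(\mathbf I+s+\alpha)^{-1}-(\mathbf I+s+\tau-\eta\mathbf I)^{-1},\qquad(\mathbf I+\tau+\beta(\tau))^{-1}-(\mathbf I+s+\tau-\eta\mathbf I)^{-1}. \tag{15}$$
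Along a segment, any choice of $\alpha\in\mathsf A_\delta(s)$ gives the correct derivative almost everywhere.

Let $(s_0,\tau_0)$ be a lower point, witnessed by $\alpha_0$. First raise $\tau$ along a segment to $\tau_1=\alpha_0+\eta\mathbf I$. Then raise $s$ along a segment to $s_1=\beta(\tau_1)+\eta\mathbf I$, always choosing $\alpha\succeq\alpha_0$. Every point on this path is a lower point, so both matrices in (15) are negative semidefinite. The potential therefore does not increase.

Iterating gives bounded increasing sequences $s_j,\tau_j,\alpha_j$. Their limit is stationary, because the graph is closed. For an upper point, reverse all the orders. The iterates then stay above $\eta\mathbf I$.

The pair $s=\tau=(R+\eta)\mathbf I$ is an upper point, so stationary points exist. They form a closed set between $\eta\mathbf I$ and $(R+\eta)\mathbf I$. When $\delta=0$, the gradient $\nabla F$ is continuous on the closed cone, so the same argument applies there, including at $\eta=0$. ∎

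### C.6 Proof of Proposition 4.4

Fix $\delta_1<1$, and restrict to $\delta\le\delta_1$ and $s\prec(R+2)\mathbf I$. Write (3) as $\partial_\delta u=H(\delta,s,\nabla u)$, where $\nabla=\nabla_s$. By admissibility, the supergradients $v$ are bounded above and below by positive multiples of $\mathbf I$. So both $\alpha=\frac{1-\delta}2v^{-1}-\mathbf I-s$ and $H$ are Lipschitz in $(\delta,s,v)$. Let $L$ be a Lipschitz constant of $H$, with matrices measured in the trace norm $\|\cdot\|_1$.

*Step 1: transporting gradients.* Fix a sign $\varepsilon\in\{-1,1\}$ and set
$$\zeta=\varepsilon H(\delta,s,\nabla u)+L\operatorname{tr}\nabla u .$$
If $s\prec s'$, admissibility gives $\nabla u(\delta,s')\preceq\nabla u(\delta,s)$. The trace norm of their difference is then its trace, and so
$$\zeta(\delta,s')\le\zeta(\delta,s)+L\operatorname{tr}(s'-s).$$
For small $t>0$ with $\delta+\varepsilon t\in[0,\delta_1]$, put
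$$D_t(s)=u(\delta+\varepsilon t,s+Lt\mathbf I)-u(\delta,s).$$
By (3) and Fubini's theorem, for almost every $s$,
$$D_t(s)=\int_0^t\zeta(\delta+\varepsilon\theta,s+L\theta\mathbf I)\,d\theta. \tag{16}$$
The continuous function $D_t(s)-Lt\operatorname{tr}s$ is therefore order-reversing. Wherever both gradients exist,
$$\nabla u(\delta+\varepsilon t,s+Lt\mathbf I)\preceq\nabla u(\delta,s)+Lt\mathbf I. \tag{17}$$

*Step 2: transporting a minimizer.* Let $(s_0,\tau_0)$ attain $\Psi(\delta,\eta)$. Stationarity says that $\alpha_0=\tau_0-\eta\mathbf I$ lies in $\mathsf A_\delta(s_0)$. The corresponding supergradient of $u$ and value of $H$ are
$$v_0=(1-\delta)\nabla\ell(s_0+\alpha_0),\qquad H_0=g(\alpha_0)-\ell(s_0+\alpha_0).$$
Let $s\to s_0$ through points $s\succ s_0$ at which (16) and (17) apply. At these points $\nabla u(\delta,s)\preceq v_0$. We draw two consequences.

First, by (17), $u(\delta+\varepsilon t,\cdot)$ has a supergradient at $s_0+Lt\mathbf I$ that is at most $v_0+Lt\mathbf I$. The corresponding $\alpha$ is at least $\alpha_0-C_1t\mathbf I$, for a constant $C_1\ge L$. Hence $(s_0+Lt\mathbf I,\tau_0)$ is a lower point for the parameters $(\delta+\varepsilon t,\eta+C_1t)$.

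Second, (17) with $\theta$ in place of $t$ shows that the gradient $v$ in the integrand of (16) satisfies $v\preceq v_0+L\theta\mathbf I$. So $\|v-v_0\|_1\le\operatorname{tr}(v_0-v)+C\theta$, and the integrand is at most
$$\varepsilon H_0+L\operatorname{tr}v_0+C\theta+L\|s-s_0\|_1 .$$
In the limit, $D_t(s_0)\le t(\varepsilon H_0+L\operatorname{tr}v_0)+Ct^2$.

Under the same change of point and parameters, the smooth part $(1-\delta)[g-\ell]$ of the potential changes by
$$-\varepsilon t\big[g(\tau_0)-\ell(s_0+\alpha_0)\big]+(C_1-L)\,t\operatorname{tr}v_0+O(t^2).$$
Since $0\preceq\nabla g\preceq\mathbf I/2$, we have $|g(\alpha_0)-g(\tau_0)|\le T\eta$. Adding the two changes and applying Lemma 4.3 gives
$$\Psi(\delta+\varepsilon t,\eta+C_1t)\le\Psi(\delta,\eta)+C_1t\operatorname{tr}v_0+T\eta t+Ct^2. \tag{18}$$

*Step 3: varying $\eta$ alone.* The pair $(s_0,\tau_0)$ is a lower point for $\eta'>\eta$ and an upper point for $\eta'<\eta$. In both cases Lemma 4.3 gives
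$$\Psi(\delta,\eta')\le\Psi(\delta,\eta)+(\eta'-\eta)\operatorname{tr}v_0+C(\eta'-\eta)^2. \tag{19}$$

*Step 4: conclusion.* By (19), $\Psi$ is Lipschitz in $\eta$. Together with (18) for both signs, this shows that $\Psi$ is locally Lipschitz in $(\delta,\eta)$.

At a point of differentiability, (19) forces $\partial_\eta\Psi=\operatorname{tr}v_0$. The terms containing $C_1$ in (18) then cancel, leaving $\varepsilon\,\partial_\delta\Psi\le T\eta$ for both signs. Hence $|\partial_\delta\Psi|\le T\eta$ almost everywhere. Integrating in $\delta$ proves the claim for almost every $\eta$, and continuity extends it to every $\eta$. The bound does not depend on $\delta_1$, so it holds for all $\delta<1$. ∎
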